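# The Largest Statistical Difference between Single-Layer Learning and Hierarchical Learning in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a three-layer neural network, Bayesian learning of all the weights never has a larger free energy than learning only the output weights over random input weights. Watanabe recently showed that the difference is substantial when the true function is zero. We ask how large the difference can be at sample size $n$ and width $H$.

We prove a converse inequality that holds for all bounded activation functions, bounded true functions, input distributions, and priors of the input weights. For output weights of prior variance $1/H$, we determine the largest ratio of the two free energies with its exact constant. It is asymptotic to $n/(2\sqrt{H\log\min\{H,n^2/H\}})$ for $\log^4n\le H\ll n^2$, tends to an explicit function of $n^2/H$ when $H$ is proportional to $n^2$, and tends to one for $H\gg n^2$. The tanh network with Gaussian priors attains this ratio up to logarithmic factors on a fixed true function.

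## 1 Introduction

The free energy of a Bayesian learning machine is the area under its learning curve, so it is a natural quantity for comparing two methods of learning [16]. Watanabe [17] used it to compare two ways of training a three-layer network. In single-layer learning the input weights are drawn from the prior and frozen, and in hierarchical learning they are inferred. He observed that Jensen's inequality always favors hierarchical learning. For a tanh network with $M$ inputs and $H$ hidden units that learns the zero function, he showed that the generalization error improves by a factor of order at least $H^{1/(M+1)}$ as $n\to\infty$. He concluded that a large width does not remove the difference.

On the other hand, if the output weights have variance $1/H$ and $H\to\infty$ with the data fixed, the network becomes a Gaussian process [7]. Rates of convergence [13] and large deviations [9] are known in that limit, and statistical mechanics describes corrections when $H$ is proportional to $n$ [5, 8]. Particular functions that separate fixed features from learned ones are given in [1, 18]. The work closest to ours is that of Rubin, Davidovich and Ringel [10]. They bound sample complexity by applying Chernoff's inequality to the prior, and they predict heuristically that about $\sqrt{H/M}$ units specialize to the true function. Sufficient widths of order $n^2$ and $n^3$ appear in the log-Sobolev estimates of [11]. To our knowledge, none of these works gives a sharp converse of Watanabe's inequality.

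In this paper, we prove such a converse and construct examples that attain it. Together they show that, for output variance $1/H$, the largest gain from learning the input weights tends to one if and only if $H/n^2\to\infty$.

## 2 Two Free Energies and Their Ratio

This section defines the quantities to be compared. The output dimension $N$ is fixed throughout.

The samples $(X_i,Y_i)\in\mathbb R^M\times\mathbb R^N$, $i=1,\dots,n$, are independent with law $q(x)q(y|x)$, where $q(y|x)$ is the normal distribution $\mathcal N(f_0(x),I_N)$. The learning machine $p(y|x,a,b)$ is $\mathcal N(f(x,a,b),I_N)$, with

$$f(x,a,b)=\sum_{h=1}^H a_h\,\sigma(x,b_h).$$

Under the prior, all weights are independent, $a_h\sim\mathcal N(0,s^2I_N)$, and $b_h\sim\nu$. A *learning problem* is any choice of $M$, $q(x)$, $\nu$, and measurable $\sigma$ and $f_0$ such that

$$|\sigma(x,b_h)|\le1,\qquad \|f_0(x)\|\le1 .$$

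The setting of [17] has $\sigma=\tanh(b_h\cdot x)$, $\nu=\mathcal N(0,I_M)$, $f_0=0$ and $s=1$. The Gaussian process limit has $s^2=1/H$.

Let $\mathbb E_a$ and $\mathbb E_b$ denote prior expectations. The two marginal likelihoods are

$$p_1(Y^n|X^n,b)=\mathbb E_a\prod_{i=1}^np(Y_i|X_i,a,b),\qquad p_2(Y^n|X^n)=\mathbb E_b\,p_1(Y^n|X^n,b).$$

We subtract the entropy of the true distribution from the free energies of [17], and write

$$F(b)=\mathbb E_{X^n,Y^n}\log\frac{q(Y^n|X^n)}{p_1(Y^n|X^n,b)},\qquad F_1=\mathbb E_bF(b),\qquad F_2=\mathbb E_{X^n,Y^n}\log\frac{q(Y^n|X^n)}{p_2(Y^n|X^n)}.$$

The generalization error $G_i(k)$ is the expected Kullback–Leibler distance from $q(y|x)$ to the predictive distribution of method $i$ after $k$ samples. By the chain rule,

$$F_i=\sum_{k=0}^{n-1}G_i(k),\qquad i=1,2 .$$

For any set $E$ of input weights with positive prior probability, Jensen's inequality gives

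$$F_2\le-\log\mathbb P(E)+\mathbb E_b[F(b)\mid E].\tag{1}$$

When $E$ is the whole space, this is the inequality $F_2\le F_1$ of [17, Theorem 1].

For $s^2=1/H$, we define the *largest gain* by

$$R(n,H)=\sup\frac{F_1}{F_2+\log^2n},$$

where the supremum is over all learning problems. The term $\log^2n$ discards ratios of negligible free energies. It does not affect the leading term in our extremal examples, where $F_1$ is of order $n$.

## 3 Main Results

We write $C_N$ for constants that depend only on $N$. The first theorem is a converse of $F_2\le F_1$.

**Theorem 1.** *For every learning problem, all $n$ and $H$, and $0<s\le1$,*

$$F_1\le C_N(1+ns)\big(F_2+\sqrt{F_2}\big).$$

The second theorem gives the exact constant. For $z>0$, define

$$\rho(z)=\inf_{\mu,m>0}(1+\mu)\left\{\frac1{1+m}+\frac{m\log(m/\mu)-m+\mu}{z}\right\}.\tag{2}$$

**Theorem 2.** *Let $n\to\infty$ and $H=H_n\ge\log^4n$.*

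*(i) If $H/n^2\to0$, then*

$$R(n,H)=(1+o(1))\,\frac{n}{2\sqrt{H\log\min\{H,\,n^2/H\}}}.$$

*(ii) If $n^2/(2H)\to z\in(0,\infty)$, then $R(n,H)\to1/\rho(z)$, and $1<1/\rho(z)<\infty$.*

*(iii) If $H/n^2\to\infty$, then $R(n,H)\to1$.*

For example, when $n=10^6$, the leading term in (i) is about $1650$, $135$ and $16$ for $H=10^4$, $10^6$ and $10^8$. Beyond the width $n^2$, the improvement also vanishes at a single sample size.

**Theorem 3.** *If $s^2=1/H$, then for every learning problem and all $n$ and $H$,*

$$G_1(n-1)-G_2(n-1)\le C_N\,n/\sqrt H .$$

The last theorem shows that the network studied in [17] is nearly extremal.

**Theorem 4.** *Fix $M\ge1$, $\beta\ge2$ and $\kappa>0$. Let $q(x)$ be uniform on $[-1,1]^M$, $\sigma=\tanh(b_h\cdot x)$, $\nu=\mathcal N(0,I_M)$, and*

$$f_0(x)=\Big(\sum_{j\ge1}2^{-\beta j}\tanh(2^jx_1),\,0,\dots,0\Big).$$

*There is a constant $C$ such that, for all large $n$, all $\log^2n\le H\le n^\kappa$, and all $H^{-1/2}\le s\le1$,*

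$$G_1(k)\ge(\log n)^{-C}\qquad(0\le k\le n),\tag{3}$$

$$F_2\le(\log n)^C\big(s^{-1}+n^{1/(\beta+1)}\big).\tag{4}$$

If $s^2=1/H$ and $n^{2/(\beta+1)}\le H\le n^2$, Theorems 1 and 4 show that $F_2=\sqrt H$ and $F_1/F_2=n/\sqrt H$, both up to powers of $\log n$. For the prior $s=1$ of [17], the ratio is at least $n^{\beta/(\beta+1)}$ up to such powers, for every width in the range of Theorem 4. This exponent approaches one as $\beta$ grows, and Theorem 1 excludes any exponent larger than one.

Sections 4 and 5 prove Theorem 1, Theorem 3, and the upper bounds in Theorem 2. Section 6 contains the examples.

## 4 Single-Layer Learning with Bounded Units

In this section we bound $F_1$ from above. Until the end of Section 5.4, the inputs $X^n$ are fixed, and $F(b),F_1,F_2$ denote conditional values. The resulting upper bounds on $F_1$ are concave functions of $F_2$, so they remain valid after averaging over $X^n$.

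Put

$$\tau=ns^2,\qquad z=\frac{n\tau}2,\qquad u_h=s\,(\sigma(X_i,b_h))_{i=1}^n,\qquad K=\sum_{h=1}^Hu_hu_h^\top,\qquad\bar K=\mathbb E_bK .$$

Then $\|u_h\|^2\le\tau$. Let $Y$ and $T$ be the $n\times N$ matrices with rows $Y_i$ and $f_0(X_i)$. We use the Frobenius norm and inner product for such matrices, so that $\|T\|^2\le n$.

Under $p_1(\cdot|X^n,b)$, the columns of $Y$ are independent with law $\mathcal N(0,I+K)$. Hence

$$F(b)=\frac12\langle T,(I+K)^{-1}T\rangle+\frac N2\operatorname{tr}g(K),\qquad g(t)=\log(1+t)-\frac t{1+t}\ge0 .\tag{5}$$

We write $F_1=A+B$, where the *signal part* $A$ and the *noise part* $B$ are the expectations of the two terms in (5).

The next lemma is close to the estimates for ridge regression in [6].

**Lemma 1.** *Let $v_1,\dots,v_H$ be independent random vectors with $\|v_h\|^2\le\tau$, and let $L=\sum_hv_hv_h^\top$. Then*

$$\mathbb E(I+L)^{-1}\preceq\Big(I+\frac{\mathbb EL}{1+\tau}\Big)^{-1},\qquad\mathbb E\log\det(I+L)\ge\frac{\log\det(I+\mathbb EL)}{1+\tau}.$$

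*Proof.* Let $P\succeq I$ be a fixed matrix and $\Sigma_h=\mathbb E v_hv_h^\top/(1+\tau)$. The Sherman–Morrison formula and $v_h^\top P^{-1}v_h\le\tau$ give

$$\mathbb E(P+v_hv_h^\top)^{-1}\preceq P^{-1}-P^{-1}\Sigma_hP^{-1}\preceq(P+\Sigma_h)^{-1}.$$

Replacing $v_hv_h^\top$ by $\Sigma_h$ for one $h$ at a time proves the first claim. Apply it to the vectors $\sqrt r\,v_h$ in the identity

$$\log\det(I+L)=\int_0^1\operatorname{tr}\big[I-(I+rL)^{-1}\big]\frac{dr}r .$$

This gives $\mathbb E\log\det(I+L)\ge\log\det(I+\mathbb EL/(1+\tau))$. The second claim follows from the concavity of $\log(1+t)$. ∎

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\bar K$, and let $w_j=\lambda_j/(1+\lambda_j)$. Lemma 1 and the concavity of $\log\det$ yield

$$A\le\tilde A:=\frac12\Big\langle T,\Big(I+\frac{\bar K}{1+\tau}\Big)^{-1}T\Big\rangle,\tag{6}$$

$$B\le\frac N2\sum_j\Big[\log(1+\lambda_j)-\frac{\lambda_j}{1+\tau+\lambda_j}\Big]\le\frac N2\sum_j\big[g(\lambda_j)+\tau w_j\big].\tag{7}$$

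## 5 Hierarchical Learning with Bounded Units

We now bound $F_2$ from below and compare the bound with $A$ and $B$.

### 5.1 Lower bound of the free energy

Define

$$J=\sup_{\alpha\in\mathbb R^{n\times N}}\Big\{\langle\alpha,T\rangle-\frac12\|\alpha\|^2-H\log\mathbb E_b\,e^{\|\alpha^\top u_1\|^2/2}\Big\}\ge0 .$$

This is a Chernoff exponent of the kind used in [10]. To control the noise part at the same time, we add a quadratic term to the test function.

We use the inequality for self-bounding functions [3, Theorem 6.12]. Suppose that $Z\ge0$ is a function of independent variables, that $Z_h$ does not depend on the $h$th variable, that $0\le Z-Z_h\le1$, and that $\sum_h(Z-Z_h)\le Z$. Then, for $t\ge0$,

$$\log\mathbb Ee^{-tZ}\le-(1-e^{-t})\,\mathbb EZ\le-\frac t{1+t}\,\mathbb EZ .\tag{8}$$

**Lemma 2.** *Let $W\succeq0$ be a fixed $n\times n$ matrix, and put*

$$V=(I+W)^{-1}W,\qquad Z=\log\det(I+VK),\qquad c=\frac N2\log(1+\tau).$$

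*For $0<\eta\le1$,*

$$F_2\ge(1-\eta)J+\frac N2\left\{\frac{\mathbb E_bZ}{1+c/\eta}+\log\det(I+W)-\operatorname{tr}W\right\}.\tag{9}$$

*In particular, $F_2\ge J$.*

*Proof.* Put $\xi=Y-T$ and $\Psi=\langle\alpha,\xi\rangle-\frac12\langle\xi,W\xi\rangle$. The Donsker–Varadhan inequality states that

$$F_2\ge\mathbb E_q\Psi-\log\mathbb E_{p_2}e^\Psi,$$

and here $\mathbb E_q\Psi=-\frac N2\operatorname{tr}W$.

Tilting a normal distribution by $e^{\langle\alpha,\xi\rangle}$ changes only its mean. A normal vector $\zeta$ with covariance $\Sigma$ and any mean satisfies $\mathbb Ee^{-\zeta^\top W\zeta/2}\le\det(I+W\Sigma)^{-1/2}$. Therefore, for each $b$,

$$\mathbb E_{p_1}e^\Psi\le\exp\Big(-\langle\alpha,T\rangle+\frac12\|\alpha\|^2+\frac12\sum_h\|\alpha^\top u_h\|^2\Big)\det(I+W+WK)^{-N/2}.$$

We have $\det(I+W+WK)=\det(I+W)\,e^Z$. Replace $\alpha$ by $\sqrt{1-\eta}\,\alpha$ and average over $b$. By Hölder's inequality and independence,

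$$\log\mathbb E_b\exp\Big(\frac{1-\eta}2\sum_h\|\alpha^\top u_h\|^2-\frac N2Z\Big)\le(1-\eta)H\log\mathbb E_be^{\|\alpha^\top u_1\|^2/2}+\eta\log\mathbb E_be^{-NZ/(2\eta)}.$$

To bound the last term, let $v_h=V^{1/2}u_h$, and let $Z_h$ be $Z$ with the $h$th unit removed. Then

$$0\le Z-Z_h=\log\Big(1+v_h^\top\big(I+\textstyle\sum_{k\ne h}v_kv_k^\top\big)^{-1}v_h\Big)\le\log\Big(1+v_h^\top\big(I+\textstyle\sum_{k<h}v_kv_k^\top\big)^{-1}v_h\Big).$$

The right-hand sides are at most $\log(1+\tau)$, and their sum over $h$ is $Z$. Thus (8) applies to $Z/\log(1+\tau)$ with $t=c/\eta$, and gives

$$\eta\log\mathbb E_be^{-NZ/(2\eta)}\le-\frac N2\,\frac{\mathbb E_bZ}{1+c/\eta}.$$

In the definition of $J$ we may assume $\langle\alpha,T\rangle\ge0$, by changing the sign of $\alpha$. Since $\sqrt{1-\eta}\ge1-\eta$, taking the supremum over these $\alpha$ proves (9). The choice $W=0$, $\eta\to0$ gives $F_2\ge J$. ∎

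### 5.2 The signal part

Define

$$\theta(\tau,z)=\inf_{\mu\ge0}\,\sup_{r>0}\,(1+\mu)\Big\{2r-r^2-(1+\tau)\mu\,\frac{e^{zr^2}-1}z\Big\}.$$

**Lemma 3.** *We have $J\ge\theta(\tau,z)A$ and $\theta(0,z)=\rho(z)$. Moreover, for all $\tau\ge0$ and $y,z>0$,*

$$\theta(\tau,z)\ge\frac{\rho(z)}{1+\tau},\tag{10}$$

$$\theta(\tau,z)\ge2\sqrt{y/z}-(1+\tau)\frac{e^y-1}z .\tag{11}$$

*Proof.* For the first claim we may assume $T\ne0$. Let $\alpha_0=(I+\bar K/(1+\tau))^{-1}T$, and define $\mu\ge0$ by

$$\langle\alpha_0,\bar K\alpha_0\rangle=(1+\tau)\mu\|\alpha_0\|^2 .$$

Then

$$(1+\mu)\|\alpha_0\|^2=\langle\alpha_0,T\rangle=2\tilde A,$$

so the Cauchy–Schwarz inequality gives $(1+\mu)\|\alpha_0\|\le\sqrt n$.

Take $\alpha=r(1+\mu)\alpha_0$. The random variable $\omega=\|\alpha^\top u_1\|^2/2$ lies in $[0,zr^2]$. As in the proof of Bennett's inequality [2], we use this bound to control the exponential moment. By convexity,

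$$H\log\mathbb E_be^\omega\le H\,\mathbb E_b[\omega]\,\frac{e^{zr^2}-1}{zr^2}=\tilde A(1+\mu)(1+\tau)\mu\,\frac{e^{zr^2}-1}z .$$

Also $\langle\alpha,T\rangle-\frac12\|\alpha\|^2=\tilde A(1+\mu)(2r-r^2)$. Hence $J\ge\theta\tilde A$. Since $\theta\ge0$, (6) gives $J\ge\theta A$.

Next, for $\mu,m,r>0$,

$$\frac1{1+m}\ge2r-(1+m)r^2,\qquad\frac{m\log(m/\mu)-m+\mu}z\ge mr^2-\mu\frac{e^{zr^2}-1}z .$$

Both are equalities when $r(1+m)=1$ and $m=\mu e^{zr^2}$. These equations have a solution by the intermediate value theorem. Adding the two inequalities shows that, for each $\mu>0$, the infimum over $m$ in (2) equals the supremum over $r$ in $\theta(0,z)$. For $\mu=0$ that supremum is $1$, and taking $m=\mu$ in (2) shows $\rho\le1$. Thus $\theta(0,z)=\rho(z)$. The substitution $\mu'=(1+\tau)\mu$, for which $1+\mu\ge(1+\mu')/(1+\tau)$, now gives (10).

Finally, take $r=\sqrt{y/z}/(1+\mu)$ in the definition of $\theta$. The inequalities

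$$r^2\le\frac{e^{zr^2}-1}z,\qquad(1+\mu)^2\big(e^{zr^2}-1\big)\le e^y-1$$

give (11). ∎

We record three properties of $\rho$. It is concave as a function of $1/z$, and hence continuous. It satisfies $\rho<1$, because the expression in (2) equals one at $m=\mu$ and has a negative derivative in $m$ there. By (11) with $\tau=0$, it is positive (take $y$ small) and tends to one as $z\to0$ (take $y=z$).

### 5.3 The noise part

**Lemma 4.** $B\le C_N\big(F_2\log(2+\tau)+\sqrt{zF_2}\big)$.

*Proof.* Use (9) with $\eta=1$ and $W=\varepsilon W_0$, where $0\preceq W_0\preceq I$ and $0<\varepsilon\le1$. Then $V\succeq\varepsilon W_0/2$, so $Z\ge\frac\varepsilon2\log\det(I+W_0K)$. Since $t-\log(1+t)\le t^2/2$ for $t\ge0$, we obtain

$$\frac N2\mathbb E_b\log\det(I+W_0K)\le(1+c)\Big(\frac{2F_2}\varepsilon+\frac{N\varepsilon}2\operatorname{tr}W_0^2\Big).\tag{12}$$

Suppose that $\tau\ge1$. Take $W_0=I$ and $\varepsilon=\min\{1,\sqrt{F_2/n}\}$, letting $\varepsilon\to0$ if $F_2=0$. The left side of (12) is at least $B$. The right side is at most $C_N\log(2+\tau)(F_2+\sqrt{nF_2})$. The claim follows from $\log(2+\tau)\le2\sqrt\tau$ and $n\tau=2z$.

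Suppose that $\tau<1$. Take $W_0=\bar K(I+\bar K)^{-1}$, and put $\Lambda=\sum_j\log(1+w_j\lambda_j)$. By Lemma 1 with $v_h=W_0^{1/2}u_h$, the left side of (12) is at least $N\Lambda/4$. Since $\log(1+w_j\lambda_j)\ge\log(1+w_j^2)\ge w_j^2/2$, we have $\operatorname{tr}W_0^2\le2\Lambda$. Also $1+c\le2N$. Thus (12) with $\varepsilon=1/(16N)$ gives $\Lambda\le512NF_2$.

Moreover,

$$e^{g(\lambda_j)}=(1+\lambda_j)e^{-w_j}\le(1+\lambda_j)(1-w_j+w_j^2)=1+w_j\lambda_j .$$

Hence (7) and the Cauchy–Schwarz inequality give $B\le\frac N2(\Lambda+\tau\sqrt{2n\Lambda})$. The claim follows from $\tau\sqrt n\le\sqrt{2z}$. ∎

### 5.4 Upper bounds of the gain

**Proof of Theorem 1.** Take $y=\min\{1,\,z/(2+2\tau)^2\}$ in (11). Since $e^y-1\le2y$, we get $\theta\ge\sqrt{y/z}$. Lemmas 2 and 3 then give

$$A\le\max\{\sqrt z,\,2+2\tau\}\,F_2 .$$

Add the bound of Lemma 4, and use $\sqrt z\le ns$ and $\tau\le ns$. ∎

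**Upper bound in Theorem 2 (i).** Now $\tau=n/H$ and $z=n^2/(2H)\to\infty$. Put

$$\ell=\log\min\{H,n^2/H\},\qquad\Phi=\frac n{2\sqrt{H\ell}}=\sqrt{\frac z{2\ell}} .$$

Then $\ell\to\infty$, $\ell\le\log n$, and $\ell\le\log(2z)$. Take

$$y=\log\Big(1+\frac{\sqrt z}{1+\tau}\Big)=\frac\ell2+O(1)$$

in (11). This gives $\theta\ge(2\sqrt y-1)/\sqrt z=(1+o(1))/\Phi$, so $A\le(1+o(1))\Phi F_2$.

In Lemma 4, we have $\log(2+\tau)\le\log(2+2z)=o(\Phi)$, and

$$\sqrt{zF_2}\le\frac{\sqrt z}{\log n}(F_2+\log^2n)=o(\Phi)(F_2+\log^2n).$$

Hence $F_1\le(1+o(1))\Phi\,(F_2+\log^2n)$, uniformly over all learning problems and inputs. ∎

**Upper bounds in Theorem 2 (ii) and (iii).** Now $z=n^2/(2H)$ is bounded and $\tau\to0$. The signal and noise parts must be treated together. Use (9) with $W=\bar K(I+\bar K)^{-1}$, and put $\bar Z=\log\det(I+V\bar K)$. Then

$$\bar Z\le\operatorname{tr}\bar K\le n,\qquad\bar Z+\log\det(I+W)-\operatorname{tr}W=\sum_jg(\lambda_j).$$

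By Lemma 1,

$$\frac{\mathbb E_bZ}{1+c/\eta}\ge\bar Z-(\tau+c/\eta)\,n .$$

Combining this with (7), $c\le N\tau/2$, and (10), we obtain

$$F_2+\frac{3N^2z}\eta\ge(1-\eta)J+B\ge\frac{(1-\eta)\rho(z)}{1+\tau}\,F_1 .$$

Take $\eta=1/\log n$. For large $n$ the left side is at most $F_2+\log^2n$. The properties of $\rho$ in Section 5.2 finish the proof. ∎

### 5.5 Generalization error at a single sample size

In this subsection we prove Theorem 3. Let $\Omega=(I+K)^{-1}$, $\bar\Omega=(I+\bar K)^{-1}$, and $U=1+\|Y\|^2/n$. The diagonal entries of $K$ and $\bar K$ are at most one, so those of $\Omega$ and $\bar\Omega$ lie in $[1/2,1]$.

When single-layer learning predicts $Y_i$ from the other samples, its log loss is

$$L_i(\Omega)=\frac{\|(\Omega Y)_i\|^2}{2\Omega_{ii}}+\frac N2\log\frac{2\pi}{\Omega_{ii}} .$$

Let $\mathbb E_*$ denote the posterior expectation over $b$ given all $n$ samples. By Bayes' formula, the corresponding loss of hierarchical learning is $\log\mathbb E_*e^{L_i}$, which is at least $\mathbb E_*L_i$. With $L=\frac1n\sum_iL_i$, exchangeability gives

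$$G_1(n-1)-G_2(n-1)\le\mathbb E_{X^n,Y^n}\big[\mathbb E_bL(\Omega)-\mathbb E_*L(\Omega)\big].\tag{13}$$

Put $\delta=\|\Omega-\bar\Omega\|_{\rm op}$. The formula for $L_i$ shows that $|L(\Omega)-L(\bar\Omega)|\le C_NU\delta$.

The matrix $\Xi=\bar\Omega^{1/2}(K-\bar K)\bar\Omega^{1/2}$ is a sum of independent centered symmetric matrices of norm at most $\tau$, and $\mathbb E_b\Xi^2\preceq\tau I$. Under these conditions, the matrix Bernstein inequality [14, Theorem 6.1.1] states that

$$\mathbb P(\|\Xi\|_{\rm op}\ge t)\le2n\exp\Big(-\frac{t^2}{2\tau(1+t/3)}\Big).$$

Since $\Omega=\bar\Omega^{1/2}(I+\Xi)^{-1}\bar\Omega^{1/2}$, we have $\delta\le\min\{1,2\|\Xi\|_{\rm op}\}$. Thus $\mathbb P(\delta\ge t)\le2ne^{-t^2/(10\tau)}$, and $\mathbb E_be^{\delta^2/(20\tau)}\le1+2n$.

For every $b$, the number $(2\pi)^{nN/2}p_1(Y^n|X^n,b)$ lies between $e^{-(\|Y\|^2+nN)/2}$ and $1$. The density of the posterior with respect to the prior is therefore at most $e^{NnU}$. By Jensen's inequality, both $\mathbb E_b\delta^2$ and $\mathbb E_*\delta^2$ are at most $C_N\tau nU$. The right side of (13) is then at most

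$$C_N\sqrt{\tau n}\;\mathbb E\,U^{3/2}\le C_N\,n/\sqrt H .\qquad∎$$

## 6 Examples Attaining the Bounds

### 6.1 A rare useful unit

In this subsection we prove the lower bounds in Theorem 2. Let $\sigma(x,b_h)=b_h\in\{0,1\}$, $\nu(\{1\})=p$, and $f_0=(1,0,\dots,0)$. The number $k=\sum_hb_h$ of active units is binomial, and (5) becomes

$$F(b)=\frac n{2(1+k\tau)}+\frac N2g(k\tau).$$

Using either the event $k=0$ or Jensen's inequality, we get

$$F_1\ge\frac n2\max\Big\{1-Hp,\ \frac1{1+np}\Big\}.\tag{14}$$

Let $D(p'\|p)$ be the Kullback–Leibler distance between Bernoulli laws. For an integer $0\le k_0\le H$, we have $\mathbb P(k=k_0)\ge(H+1)^{-2}e^{-HD(k_0/H\|p)}$ [4, Theorem 11.1.4]. When $H=O(n^2)$, inequality (1) therefore gives

$$F_2\le HD(k_0/H\,\|\,p)+\frac n{2(1+k_0\tau)}+O(\log n).\tag{15}$$

In case (i), let $\ell$ be as in Section 5.4, and choose

$$p=\frac1{\sqrt\ell\,\min\{H,n\}},\qquad k_0=\big\lceil\sqrt{H/\ell}\,\big\rceil .$$

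By (14), $F_1\ge(1-o(1))n/2$. Since $k_0/(Hp)=(1+o(1))e^{\ell/2}>1$,

$$HD(k_0/H\,\|\,p)\le k_0\log\frac{k_0}{Hp}=\Big(\frac12+o(1)\Big)\sqrt{H\ell}.$$

The second term of (15) is at most $H/(2k_0)\le\frac12\sqrt{H\ell}$. Also $\log^2n=o(\sqrt{H\ell})$. Hence $R(n,H)\ge(1-o(1))\,n/(2\sqrt{H\ell})$.

In case (ii), fix $\mu,m>0$, and choose $p=\mu/n$ and $k_0=\lceil mH/n\rceil$. Then (14) and (15) give

$$F_1\ge\frac n{2(1+\mu)},\qquad F_2\le\frac n2\Big\{\frac1{1+m}+\frac{m\log(m/\mu)-m+\mu}z+o(1)\Big\}.$$

Optimizing over $\mu$ and $m$ shows that $\liminf R(n,H)\ge1/\rho(z)$.

In case (iii), $p=0$ gives $F_1=F_2=n/2$. This completes the proof of Theorem 2. ∎

### 6.2 Single-layer learning in the tanh network

In this subsection we prove (3). Logarithmic learning rates are known for Gaussian processes with analytic kernels [15]. Here we need a bound for the finite random network that is uniform in $H$ and $s$.

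Let $d=\lceil\log^2n\rceil$ and $\delta_0=1/(4d\log n)$. For $\delta\in[\delta_0/2,\delta_0]$, define the normalized difference of order $2d-1$,

$$\Delta_\delta\psi=2^{-(2d-1)}\sum_{i=0}^{2d-1}(-1)^i\binom{2d-1}i\,\psi\big((d-\tfrac12-i)\delta\big).$$

Its $2d$ nodes lie in $[-1,1]$, and the absolute values of its coefficients sum to one. We apply it in the variable $x_1$ to the first output coordinate.

**The true function.** We have $\tanh t=\sum_{l\ge0}2t/(t^2+c_l^2)$ with $c_l=\pi(l+\frac12)$. The divided difference of $1/(t-\zeta)$ at $2d$ nodes $t_i$ is $-1/\prod_i(t_i-\zeta)$. Splitting each term of the series into partial fractions gives, for $u>0$,

$$(-1)^{d-1}\Delta_\delta\tanh(u\,\cdot)=\frac{(2d-1)!}{4^{d-1}u\delta}\sum_{l\ge0}\prod_{i=1}^d\Big((i-\tfrac12)^2+\frac{c_l^2}{u^2\delta^2}\Big)^{-1}>0 .$$

If $2\le u\delta\le4$, the $i$th factor of the term $l=0$ is at least $i^{-2}$. The whole expression is then at least

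$$\frac1{2d\,4^d}\binom{2d}d\ge\frac1{4d^2}.$$

All terms of $f_0$ contribute with the same sign, and one of them has $2\le2^j\delta\le4$. Therefore

$$|\Delta_\delta f_0|\ge2\gamma,\qquad\gamma=\frac{(\delta_0/8)^\beta}{8d^2}.$$

**The predictive mean.** We have $|\tanh\zeta|\le1$ for $|\operatorname{Im}\zeta|\le\pi/4$. If the first coordinate of $b_h$ satisfies $|b_{h1}|\le\log n$, Cauchy's estimate gives

$$|\Delta_\delta\tanh(b_h\cdot x)|\le(2d-1)!\Big(\frac{2\delta\log n}\pi\Big)^{2d-1}\le e^{-d}.$$

After $k\le n$ samples, the predictive mean $\hat f$ is the ridge estimator with penalty $s^{-2}$. The vector $\hat a$ of its coefficients for the first output satisfies $\|\hat a\|\le s\|y\|/2$, where $y$ is the vector of observed first outputs. Since $\mathbb E\|y\|^2\le2n$ and $H\le n^\kappa$, the event

$$\|y\|^2\le8n,\qquad\max_h|b_{h1}|\le\log n$$

has probability at least $1/2$ for large $n$. On this event,

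$$|\Delta_\delta\hat f|\le\sqrt{2nH}\,e^{-d}\le\gamma .$$

**The generalization error.** Work on this event and fix $x_2,\dots,x_M$. For every $\delta\in[\delta_0/2,\delta_0]$, we have $\|f_0-\hat f\|\ge\gamma$ at one of the $2d$ nodes. Some index $i$ has this property for a set of $\delta$ of measure at least $\delta_0/(4d)$. Since $|d-\frac12-i|\ge\frac12$, the set of inputs where $\|f_0-\hat f\|\ge\gamma$ has probability at least $\delta_0/(16d)$.

The predictive distribution at $x$ is $\mathcal N(\hat f(x),(1+v)I_N)$ for some $v=v(x)\ge0$. Its Kullback–Leibler distance from the truth is

$$\frac{\|f_0-\hat f\|^2}{2(1+v)}+\frac N2g(v)\ge\frac1{11}\min\{1,\|f_0-\hat f\|^2\},$$

as one sees by treating $v\le1$ and $v>1$ separately. Thus $G_1(k)\ge\delta_0\gamma^2/(352d)$, which proves (3). ∎

### 6.3 Hierarchical learning in the tanh network

In this subsection we prove (4), by letting a small group of units specialize, as in the heuristic picture of [10]. Constants may depend on $M,N,\beta,\kappa$.

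Let $j_0$ be the largest integer with $4^{j_0}\le n^{1/(\beta+1)}$. For $1\le j\le j_0$, reserve a group of $k_j=\lceil2^{-(\beta+1)j}/s\rceil$ units. This is possible for large $n$, because $\sum_jk_j\le j_0+1/s\le H$. Let $E$ be the event that, for each $j$, every unit in group $j$ satisfies

$$\|b_h-(2^j,0,\dots,0)\|_\infty\le1/n .$$

Since $\sum_{j\ge1}2^{(1-\beta)j}\le1$,

$$-\log\mathbb P(E)\le C\log n\sum_{j\le j_0}k_j4^j\le C\log n\,\big(s^{-1}+n^{1/(\beta+1)}\big).\tag{16}$$

The first term of (5) equals

$$\min_a\Big\{\frac12\sum_{i=1}^n\|f_0(X_i)-f(X_i,a,b)\|^2+\frac{\|a\|^2}{2s^2}\Big\}.$$

Give each unit of group $j$ the output weight $(2^{-\beta j}/k_j,0,\dots,0)$, and give the other units weight zero. On $E$, the uniform error is at most $M/n+2^{-\beta j_0}$, and

$$\frac{\|a\|^2}{s^2}=\sum_{j\le j_0}\frac{4^{-\beta j}}{k_js^2}\le\frac1s .$$

So on $E$ the first term of (5) is at most $C(s^{-1}+n^{1/(\beta+1)})$.

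For the second term, each reserved unit increases $\log\det(I+K)$ by at most $\log(1+n)$. The other units are independent of $E$. By concavity and monotonicity of $\log\det$,

$$\mathbb E_b[\operatorname{tr}g(K)\mid E]\le(j_0+1/s)\log(1+n)+\log\det(I+\bar K).\tag{17}$$

It remains to bound the last determinant. If a function is analytic and bounded by one inside the Bernstein ellipse of parameter $\varrho>1$, then on $[-1,1]$ it is within $2\varrho^{-k}/(\varrho-1)$ of a polynomial of degree $k$ [12, Theorem 8.2]. Apply this to $t\mapsto\tanh(t\log n)$, with $\varrho=1+\pi/(4\log n)$ and $k=\lceil\log^3n\rceil$. Whenever $\|b_h\|_1\le\log n$, the function $\tanh(b_h\cdot x)$ is then uniformly within $e^{-c'\log^2n}$ of a polynomial of degree $k$, for some $c'>0$. After decreasing $c'$, the event $\|b_h\|_1>\log n$ also has probability at most $e^{-c'\log^2n}$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors of values of polynomials of degree at most $k$ at $X_1,\dots,X_n$. Its rank is at most $(k+1)^M$, and for large $n$,

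$$\operatorname{tr}(I-\Pi)\bar K\le2nHe^{-c'\log^2n}\le1 .$$

Hadamard's inequality, in an orthonormal basis adapted to $\Pi$, gives

$$\log\det(I+\bar K)\le(k+1)^M\log(1+nH)+1\le(\log n)^C .$$

Inserting this, (16), (17), and the bound on the first term into (1) proves (4). ∎

## 7 Discussion

Three points deserve comment.

First, the universal bound depends on $ns$, where $s$ is the prior standard deviation of one output weight. The width enters Theorem 1 only through $s$. With $s=1$, as in [17], a gain of nearly $n$ survives at every polynomial width. With $s^2=1/H$, the largest gain falls as the network widens and disappears beyond $H=n^2$. This makes quantitative the remark in [17] that the outcome depends on how the infinite-width limit is taken. In particular, $H\gg n$ does not justify freezing the kernel, even for the Gaussian tanh network with one input.

Second, the largest gain has a different origin from the gain at the zero function. There $A=0$, and the improvement found in [17] concerns the noise part $B$. By Lemma 4, $B$ does not contribute to the leading term in Theorem 2 (i). That term is already obtained by moving about $\sqrt{H/\ell}$ units, a vanishing fraction of the network, to a feature that is rare under the prior.

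Third, the results have limits. Theorems 1 and 2 compare cumulative errors, and we do not determine the largest value of $G_1(n)/G_2(n)$ at a single $n$. The exact constant is a supremum over activation functions and priors. For the Gaussian tanh network, the logarithmic factors remain undetermined. Our proofs use boundedness of the activation function, so they do not cover ReLU units with Gaussian input weights.

## 8 Conclusion

We proved a converse of the inequality between the free energies of single-layer learning and hierarchical learning. For output variance $1/H$, we found the largest ratio with its exact constant, and showed that $n^2$ is the critical width beyond which the two methods are equivalent in this sense for all bounded problems. Below that width, the tanh network with Gaussian priors realizes the largest gain up to logarithmic factors.
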